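\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\score}{\textsc{SCORE}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\fN}{\mathfrak{N}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
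\newcommand{\bZ}{\bm{Z}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\CRPS}{\mathrm{CRPS}}
\newcommand{\eapp}{\bar\varepsilon_{\mathrm{app}}}
\newcommand{\tg}{\tilde\gamma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{SCORE is PAC: A Short Proof via the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SCORE, introduced by B\"ulte, Partow, Gupta, Esser and Kutyniok, learns a multivariate Gaussian prediction by fitting first the marginals and then a structured correlation matrix. Its main guarantee is a PAC bound in maximum mean discrepancy. We give a short proof of this bound under the same assumptions and with no loss in any constant. One lemma based on Hoeffding's inequality handles both stages, one Gaussian integral undoes the standardization, and the triangle inequality combines the errors. Neither Gaussian concentration nor hypercontractivity is needed. The same argument lowers the first-stage sample size from $\tilde{\mathcal O}(\varepsilon^{-4})$ to $\tilde{\mathcal O}(\varepsilon^{-2})$ and divides the constant in front of the approximation error by more than $1000$.
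\end{abstract}

\section{INTRODUCTION}
A common way to learn a high-dimensional predictive distribution is to estimate its marginals and its dependence structure one after the other. The method \score{} of B\"ulte et al.~\cite{score} does this for Gaussian targets. It fits means and variances with the continuous ranked probability score (CRPS), standardizes the data, and fits a circulant correlation matrix with the Gaussian kernel score. Their main theorem \cite[Theorem~3.5, stated in full as Theorem~E.8]{score} bounds the error of the resulting prediction by an approximation term and one estimation term per stage.

A proof has to deal with three difficulties. First, the CRPS is unbounded. Second, the correlation is fitted to data that were standardized with inexact marginals. Third, the error is minimized in standardized coordinates but measured in the original ones. The proof in \cite{score}, which is the only one we know of, meets these with Gaussian concentration, a perturbation bound for the squared maximum mean discrepancy (MMD), and Gaussian hypercontractivity, respectively.

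We replace each of these tools by an elementary observation. The \emph{difference} of two CRPS losses is bounded, whatever the observation. The \emph{unsquared} MMD is an $L^2$ distance, so a perturbed target is handled by the triangle inequality. Finally, the weight that appears in a lower bound for the MMD is itself Gaussian and can be integrated exactly. Table~\ref{tab:compare} compares the two proofs.

\medskip\noindent\textbf{Contributions.}

\emph{1.} We prove the PAC bound of \cite{score}, including its explicit constants and sample sizes. The only result we quote without proof is Hoeffding's inequality.

\emph{2.} We obtain from the same proof a bound that is linear in the first-stage excess risk, where \cite{score} has its square root. Both stages then need $\tilde{\mathcal O}(\varepsilon^{-2})$ samples.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs. Numbers starting with E refer to \cite{score}.}
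\label{tab:compare}
\smallskip
\begin{tabular}{@{}p{0.19\linewidth}p{0.43\linewidth}p{0.31\linewidth}@{}}
\toprule
Step & B\"ulte et al. & This paper\\
\midrule
Sampling error & Gaussian concentration and Hoeffding's lemma in stage~1, a separate argument in stage~2 (E.3, E.5, E.6) & One lemma for both stages (Lemma~\ref{lem:erm})\\[3pt]
Inexact marginals & Perturbation of the squared MMD, used twice, and a second coupling (E.4, E.6, E.8) & One coupling and the triangle inequality (Theorem~\ref{thm:pac})\\[3pt]
Change of scale & Jensen under a reweighted measure, H\"older, hypercontractivity, Minkowski (E.7) & A Gaussian integral (Lemma~\ref{lem:rescale})\\
\bottomrule
\end{tabular}
\end{table}

\section{BACKGROUND}
Let $(\bX,\bY)$ be a random input and output with $\bY\in\R^d$. A correlation matrix is a real symmetric positive semidefinite matrix with unit diagonal, and it may be singular. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm and $\varphi$ for the standard normal density. For a vector-valued map, $\|\cdot\|_\infty$ is the supremum over inputs and coordinates. The input is often omitted from the notation, and fitted maps are held fixed in all expectations.

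\subsection{Scoring Rules and the MMD}
With $\xi\sim\cN(0,1)$, the CRPS \cite{gneiting} of a univariate Gaussian is
\begin{equation}\label{eq:crps}
\CRPS\big(\cN(\mu,\sigma^2),y\big)=\E|\mu+\sigma\xi-y|-\sigma/\sqrt\pi .
\end{equation}
For the kernel $k_\gamma(\bm u,\bm v)=\exp(-\|\bm u-\bm v\|^2/\gamma^2)$, the MMD \cite{gretton} is defined by $\MMD_\gamma^2(P,P')=\iint k_\gamma\,\mathrm d(P-P')\,\mathrm d(P-P')$. This is at most $2$, as $0\le k_\gamma\le1$. Let $\bom\sim\cN(\bm0,2\gamma^{-2}\bI)$, so that $k_\gamma(\bm u,\bm v)=\E\,e^{i\bom^\top(\bm u-\bm v)}$. Writing $\chi_P$ for the characteristic function of $P$, Fubini's theorem gives the standard identity \cite{sriperumbudur}
\begin{equation}\label{eq:fourier}
\MMD_\gamma^2(P,P')=\E\,|\chi_P(\bom)-\chi_{P'}(\bom)|^2 .
\end{equation}
The kernel score is $S_\gamma(P,\by):=\frac12\MMD^2_\gamma(P,\delta_{\by})\in[0,1]$. By \eqref{eq:fourier} and the bias--variance decomposition, its mean under $\bY\sim Q$ equals $\frac12\MMD_\gamma^2(P,Q)$ plus a term that does not involve $P$.

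For laws $P(\bx),P'(\bx)$ that depend on the input, put
\[
\Delta_\gamma(P,P'):=\Big(\E_{\bX}\big[\tfrac12\MMD_\gamma^2\big(P(\bX),P'(\bX)\big)\big]\Big)^{1/2}\in[0,1].
\]
By \eqref{eq:fourier} this is an $L^2$ distance between functions of $(\bX,\bom)$, so it satisfies the triangle inequality. It is also controlled by any coupling (cf.~\cite{vayer}). If $\bU$ and $\bV$ have conditional laws $P(\bX)$ and $P'(\bX)$ given $\bX$, and $\bom$ is independent of $(\bX,\bU,\bV)$, then Jensen's inequality yields
\begin{equation}\label{eq:coupling}
\Delta_\gamma(P,P')^2\le\tfrac12\E\big|e^{i\bom^\top\bU}-e^{i\bom^\top\bV}\big|^2\le\tfrac12\E\big(\bom^\top(\bU-\bV)\big)^2=\gamma^{-2}\,\E\|\bU-\bV\|^2 .
\end{equation}

\subsection{Setting and Assumptions}
We work in the setting of \cite[Appendix~E.1]{score}. Given $\bX=\bx$, the output has law $Q(\bx)=\cN(\bmu_Q,\bD_QR_Q\bD_Q)$, where $\bD_Q=\diag(\sqrt{\btau_Q})$, $R_Q$ is a correlation matrix, and all parameters depend on $\bx$. Let $\bm F$ be the unitary discrete Fourier transform, with frequencies $0,\dots,d-1$. The model correlations are
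\[
R_{\bs}:=\bm F^*\diag(\bs)\bm F,\qquad
\bs\in\Theta:=\Big\{\bs\in[0,\infty)^d:\ \textstyle\sum_ks_k=d,\ \ s_k=s_{d-k}\text{ for }1\le k<d\Big\}.
\]
The constraints make $R_{\bs}$ a correlation matrix, and unitarity gives $\|R_{\bs}-R_{\bs'}\|_{\mathrm{op}}=\|\bs-\bs'\|_\infty$. Write $G_{\bs}:=\cN(\bm0,R_{\bs})$ and $\tilde Q^\star:=\cN(\bm0,R_Q)$. The training bandwidth is $\tg^2=4d$, and the approximation error is
\begin{equation}\label{eq:app}
\eapp:=\E_{\bX}\Big[\min_{\bs\in\Theta}\tfrac12\MMD^2_{\tg}\big(\tilde Q^\star(\bX),G_{\bs}\big)\Big].
\end{equation}

\begin{assumption}[Target]\label{ass:target}
The map $(\bmu_Q,\btau_Q)$ takes values in a box $\mathcal B=[-B,B]^d\times[\tau_{\min},\tau_{\max}]^d$ with $B>0$ and $0<\tau_{\min}\le\tau_{\max}<\infty$.
\end{assumption}

\begin{assumption}[Network class]\label{ass:class}
Each $\phi\in[-W,W]^q$ defines measurable maps $(\bmu_\phi,\btau_\phi)$ into $\mathcal B$ and $\bs_\phi$ into $\Theta$. These form the classes $\cG_1$ and $\cG_2$.
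\begin{enumerate}
\item[(i)] With $\|\cdot\|_\infty$ on both sides, $\phi\mapsto(\bmu_\phi,\btau_\phi)$ is $L_1$-Lipschitz and $\phi\mapsto\bs_\phi$ is $L_2$-Lipschitz, where $W,L_1,L_2>0$.
\item[(ii)] $\cG_1$ contains $(\bmu_Q,\btau_Q)$, and $\cG_2$ contains a map $\bs^\star$ that attains the minimum in \eqref{eq:app} at every input.
\end{enumerate}
\end{assumption}

Let $\fN_j(\eta)$ be the smallest size of an $\eta$-net of $\cG_j$ for $\|\cdot\|_\infty$, with centers in $\cG_j$. Cutting $[-W,W]$ into $\lceil WL_j/\eta\rceil$ equal intervals and taking midpoints shows that
\begin{equation}\label{eq:cover}
\fN_j(\eta)\le(1+2WL_j/\eta)^q .
\end{equation}

\paragraph{Stage 1.} On $N$ independent copies of $(\bX,\bY)$, the map $(\bmu_N,\btau_N)\in\cG_1$ minimizes the empirical mean of the loss $\ell_1(\bmu,\btau;\by):=\frac1d\sum_i\CRPS(\cN(\mu_i,\tau_i),y_i)$. Put $\bD_N:=\diag(\sqrt{\btau_N})$ and $\tilde\bY:=\bD_N^{-1}(\bY-\bmu_N)$, and let $\tilde Q$ be the conditional law of $\tilde\bY$ given $\bX$.

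\paragraph{Stage 2.} On $M$ further independent copies, the map $\bs_M\in\cG_2$ minimizes the empirical mean of $\ell_2(\bs;\tilde\by):=S_{\tg}(G_{\bs},\tilde\by)$. Both minimizers exist by compactness and are taken to be measurable in the data. The prediction is $P_{N,M}:=\cN(\bmu_N,\bD_NR_{\bs_M}\bD_N)$.

\subsection{The Known PAC Bound}
Fix an evaluation bandwidth $\gamma>0$, radii $\eta_1,\eta_2>0$ and levels $\delta_1,\delta_2\in(0,1)$. The constants of \cite{score} are
\begin{gather*}
L_1':=1+\frac1{2\sqrt{\pi\tau_{\min}}},\qquad L_2':=\frac12+\frac3{4e},\qquad
\sigma_1^2:=\tau_{\max}+\big(B+\sqrt{\tau_{\max}/\pi}\big)^2,\\
c_\star:=\min\Big\{\frac{\varphi(2B/\sqrt{2\tau_{\min}})}{\sqrt{2\tau_{\max}}},\ \frac{\tau_{\min}}{4\sqrt\pi\,\tau_{\max}^{3/2}}\Big\},\quad
K:=\frac{32e^{10}\tau_{\max}^2d^2}{\gamma^4},\quad
c_1:=4\sqrt{\frac{2}{e\,c_\star}}\Big(\frac{\sqrt d}\gamma+\frac K{\sqrt{\tau_{\min}}}\Big),\\
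\rho_N:=2L_1'\eta_1+\sigma_1\sqrt{\frac{2\log(2\fN_1(\eta_1)/\delta_1)}N},\qquad
\rho_M:=4L_2'\eta_2+\sqrt{\frac{2\log(2\fN_2(\eta_2)/\delta_2)}M}.
\end{gather*}
Theorem~E.8 of \cite{score} makes two assertions. The first is that, with probability at least $1-\delta_1-\delta_2$,
\begin{equation}\label{eq:known}
\Delta_\gamma(Q,P_{N,M})^2\le K\eapp+c_1\sqrt{\rho_N}+K\rho_M .
\end{equation}
For the second, let $\varepsilon>0$ and $\delta\in(0,1)$, and define the decreasing functions
\[
n_1(r):=\frac{8\sigma_1^2}{r^2}\Big(q\log\Big(1+\frac{8WL_1L_1'}r\Big)+\log\frac4\delta\Big),\quad
n_2(r):=\frac8{r^2}\Big(q\log\Big(1+\frac{16WL_2L_2'}r\Big)+\log\frac4\delta\Big).
\]
Then $\Delta_\gamma(Q,P_{N,M})^2\le K\eapp+\varepsilon$ with probability at least $1-\delta$, provided that
\begin{equation}\label{eq:known-sizes}
N\ge n_1\big(\varepsilon^2/(4c_1^2)\big)\qquad\text{and}\qquad M\ge n_2\big(\varepsilon/(2K)\big).
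\end{equation}

\section{METHODOLOGY}
Assumptions~\ref{ass:target} and~\ref{ass:class} are in force from now on. All proofs are in Appendix~\ref{app:pac}.

\subsection{Bounded Loss Differences}
Subtracting the loss of a fixed competitor does not change the empirical minimizer. It is therefore enough that differences of losses are bounded.

\begin{lemma}[Empirical risk minimization]\label{lem:erm}
Let $\cG$ be a class of maps with an $\eta$-net of size $\fN$, and let $\ell_g(\zeta)$ be the loss of $g\in\cG$ at a data point $\zeta$. Suppose that $|\ell_g(\zeta)-\ell_{g'}(\zeta)|\le\min\{b,L\|g-g'\|_\infty\}$ for some $b,L>0$ and all $g,g',\zeta$. Fix $g^\star\in\cG$ and $\delta\in(0,1)$. If $\hat g$ minimizes the empirical loss on $n$ i.i.d.\ data points, then with probability at least $1-\delta$,
\[
\E[\ell_{\hat g}-\ell_{g^\star}]\le2L\eta+b\sqrt{2\log(\fN/\delta)/n}.
\]
\end{lemma}

The first stage satisfies the hypothesis with $(b,L)=(2\sigma_1,L_1')$ and the second with $(b,L)=(1,\frac12)$. Evaluating the left-hand side in each case leads to the next two statements.

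\begin{lemma}[First stage]\label{lem:stage1}
With probability at least $1-\delta_1$,
\[
\bar e_N^2:=\tfrac1d\,\E_{\bX}\big[\|\bmu_N-\bmu_Q\|^2+\|\sqrt{\btau_N}-\sqrt{\btau_Q}\|^2\big]\le2\rho_N/c_\star .
\]
\end{lemma}

\begin{lemma}[Second stage]\label{lem:stage2}
Conditionally on the first sample, with probability at least $1-\delta_2$,
\[
\Delta_{\tg}(\tilde Q,G_{\bs_M})^2\le\Delta_{\tg}(\tilde Q,G_{\bs^\star})^2+\rho_M .
\]
\end{lemma}

\subsection{Undoing the Standardization}
Lemma~\ref{lem:stage2} concerns standardized coordinates and the bandwidth $\tg$. To reach the original coordinates and an arbitrary bandwidth, we compare both discrepancies with the Frobenius norm, as in \cite{score}. The lower comparison reduces to the fact that $(R+R')/(2d)$ has trace one for any two correlation matrices.

\begin{lemma}[Rescaling]\label{lem:rescale}
Let $R,R'$ be correlation matrices, $\bmu\in\R^d$, and $\bD$ diagonal with entries in $[0,\sqrt{\tau_{\max}}]$. With $\kappa:=64\sqrt e\,\tau_{\max}^2d^2/\gamma^4$,
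\[
\MMD^2_\gamma\big(\cN(\bmu,\bD R\bD),\cN(\bmu,\bD R'\bD)\big)\le\kappa\,\MMD^2_{\tg}\big(\cN(\bm0,R),\cN(\bm0,R')\big).
\]
\end{lemma}

\subsection{Finite-Sample Error}
Between the target and the prediction we insert the Gaussian law that has the fitted marginals and the true correlation. Standardization maps this law exactly to $\tilde Q^\star$. Hence a single coupling with $Q$ measures the first-stage error in both coordinate systems, and the triangle inequality gives the theorem.

\begin{theorem}[\score{} is PAC]\label{thm:pac}
Put $K_0:=6\kappa=384\sqrt e\,\tau_{\max}^2d^2/\gamma^4$ and $c_0:=\frac2{c_\star}\big(\frac{2d}{\gamma^2}+\frac{K_0}{\tau_{\min}}\big)$.
\begin{enumerate}
\item[(i)] For all $\gamma,\eta_1,\eta_2>0$ and $\delta_1,\delta_2\in(0,1)$, with probability at least $1-\delta_1-\delta_2$,
\[
\E_{\bX}\Big[\tfrac12\MMD_\gamma^2\big(Q(\bX),P_{N,M}(\bX)\big)\Big]\le K_0\,\eapp+\min\big\{c_0\rho_N,\ c_1\sqrt{\rho_N}\big\}+K_0\,\rho_M .
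\]
\item[(ii)] Let $\varepsilon>0$ and $\delta\in(0,1)$, and put $r_1:=\max\{\varepsilon/(2c_0),\,\varepsilon^2/(4c_1^2)\}$ and $r_2:=\varepsilon/(2K_0)$. If $N\ge n_1(r_1)$ and $M\ge n_2(r_2)$, then the left-hand side is at most $K_0\eapp+\varepsilon$ with probability at least $1-\delta$.
\end{enumerate}
\end{theorem}

Since $K/K_0=e^{19/2}/12>1000$, part~(i) implies \eqref{eq:known}. As $n_1$ and $n_2$ decrease, the sample sizes \eqref{eq:known-sizes} satisfy the hypothesis of part~(ii). Both assertions of \cite[Theorem~E.8]{score} follow. Moreover, $r_1\ge\varepsilon/(2c_0)$ shows that $N\in\tilde{\mathcal O}(\varepsilon^{-2}\log\frac1\delta)$ suffices.

\begin{remark}[Lipschitz continuity]
Inequality \eqref{eq:coupling} also gives the Lipschitz property of the kernel score \cite[Theorem~3.1]{score}. Let $P,P'$ be the laws of $\bmu+\bm L\bz$ and $\bmu'+\bm L'\bz$ with $\bz\sim\cN(\bm0,\bI)$. Factoring a difference of squares and using $\MMD_\gamma\le\sqrt2$,
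\[
|S_\gamma(P,\by)-S_\gamma(P',\by)|\le\sqrt2\,\MMD_\gamma(P,P')\le\tfrac2\gamma\big(\|\bmu-\bmu'\|^2+\|\bm L-\bm L'\|_F^2\big)^{1/2}.
\]
\end{remark}

\section{RELATED WORK}
The estimator and its PAC guarantee are due to B\"ulte et al.~\cite{score}, and we keep several of their ideas: finite nets, the split of the CRPS divergence into a mean and a scale term, couplings through a shared Gaussian vector, and the passage through the Frobenius norm. The upper bound \eqref{eq:upper} is theirs. Their Lemma~D.1 also uses a Gaussian change of variables, but it first replaces the quadratic form in the exponent by a multiple of $\|\bz\|^2$. This loses a factor exponential in $d$, which their Lemma~E.7 avoids by hypercontractivity. We keep the quadratic form as it is. The scalar inequality in that step is the classical comparison of the geometric and logarithmic means \cite{carlson}.

Triangle inequalities are a standard tool for minimum-MMD estimators \cite{briol}. The closest precedent for our use of them is Alquier et al.~\cite[Theorem~1]{alquier}, who handle estimated margins in this way when fitting a copula without covariates. Inequality \eqref{eq:coupling} is a case of the known domination of the MMD by Wasserstein distances \cite{vayer}. Subtracting a reference loss is a familiar device for Lipschitz losses \cite{christmann}. Dombry and Zaoui~\cite{dombry} analyze CRPS minimization through nets and Wasserstein continuity, and Chai et al.~\cite{chai} prove localized oracle inequalities for single-stage regression with the energy and MMD losses.

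\section{CONCLUSION}
The PAC bound for \score{} follows from Hoeffding's inequality, two explicit Gaussian computations and the triangle inequality. Squaring the MMD only at the last step shortens the argument and also removes the gap between the sample-size exponents of the two stages.

\paragraph{Limitations and future work.}
Like \cite{score}, we assume exact minimization, independent samples for the two stages and a first-stage class that contains the true marginals. We do not claim that the exponent $\varepsilon^{-2}$ or the constants are optimal. Localization in the manner of \cite{chai} is a natural way to seek faster rates.

\appendix
\section{PAC Learnability}\label{app:pac}

\subsection{Proof of Lemma~\ref{lem:erm}}
\begin{proof}
Let $h_g:=\ell_g-\ell_{g^\star}\in[-b,b]$, let $\E_n$ denote the empirical mean, and put $t:=b\sqrt{2\log(\fN/\delta)/n}$. Hoeffding's inequality \cite{hoeffding} states that $\mathbb P(\E h-\E_nh>t)\le e^{-nt^2/(2b^2)}$ for a fixed function $h$ with values in $[-b,b]$. So with probability at least $1-\delta$, all points $g$ of the net satisfy $\E h_g\le\E_nh_g+t$. Choosing such a $g$ within $\eta$ of $\hat g$ and using $\E_nh_{\hat g}\le0$,
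\[
\E h_{\hat g}\le\E h_g+L\eta\le\E_nh_g+t+L\eta\le\E_nh_{\hat g}+t+2L\eta\le t+2L\eta.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage1}}
\begin{proof}
\emph{Excess risk.} For every $y$, the score \eqref{eq:crps} is $1$-Lipschitz in $\mu$. Its derivative in $\sigma$ is $2\varphi(\frac{y-\mu}\sigma)-\pi^{-1/2}$, which has absolute value at most $\pi^{-1/2}$. Hence, on $\mathcal B$, two values of $\ell_1$ at the same observation differ by at most $2B+\sqrt{\tau_{\max}/\pi}\le2\sigma_1$. Also $\ell_1$ is $L_1'$-Lipschitz, because $|\sqrt\tau-\sqrt{\tau'}|\le|\tau-\tau'|/(2\sqrt{\tau_{\min}})$. Lemma~\ref{lem:erm} gives, with probability at least $1-\delta_1$,
\begin{equation}\label{eq:excess}
\E\big[\ell_1(\bmu_N,\btau_N;\bY)-\ell_1(\bmu_Q,\btau_Q;\bY)\big]\le2\rho_N .
\end{equation}

\emph{Parameter error.} Fix an input and a coordinate, with fitted marginal $\cN(\mu,\sigma^2)$ and true marginal $\cN(m,\nu^2)$. Put $a:=|\mu-m|\le2B$ and $t:=\sqrt{\sigma^2+\nu^2}\in[\sqrt{2\tau_{\min}},\sqrt{2\tau_{\max}}]$. By \eqref{eq:crps}, the expected score difference is
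\[
\E|a+t\xi|-\frac{\sigma+\nu}{\sqrt\pi}=\E\big(a-|t\xi|\big)_++\frac{\sqrt2\,t-\sigma-\nu}{\sqrt\pi},
\]
where we used $\frac12(|a+w|+|a-w|)=(a-|w|)_++|w|$ and $\E|\xi|=\sqrt{2/\pi}$. The function $w\mapsto(a-|w|)_+$ has integral $a^2$, and the density of $t\xi$ is at least $c_\star$ on $[-2B,2B]$. So the first term on the right is at least $c_\star a^2$. The second term equals
\[
\frac{(\sigma-\nu)^2}{\sqrt\pi\,(\sqrt2\,t+\sigma+\nu)}\ge\frac{(\sigma-\nu)^2}{4\sqrt{\pi\tau_{\max}}}\ge c_\star(\sigma-\nu)^2 .
\]
Averaging over coordinates and inputs shows that the left-hand side of \eqref{eq:excess} is at least $c_\star\bar e_N^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stage2}}
\begin{proof}
By \eqref{eq:fourier}, $\ell_2(\bs;\tilde\by)=\frac12\E|e^{-\bom^\top R_{\bs}\bom/2}-e^{i\bom^\top\tilde\by}|^2$, where $\E\|\bom\|^2=2d/\tg^2=\frac12$. For real $\theta$, the function $v\mapsto\frac12|e^{-v/2}-e^{i\theta}|^2$ has derivative $\frac12e^{-v/2}(\cos\theta-e^{-v/2})$ and is thus $1$-Lipschitz on $[0,\infty)$. Hence
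\[
|\ell_2(\bs;\tilde\by)-\ell_2(\bs';\tilde\by)|\le\E\big|\bom^\top(R_{\bs}-R_{\bs'})\bom\big|\le\tfrac12\|\bs-\bs'\|_\infty .
\]
Given the first sample, the $M$ standardized data points are i.i.d. Since $\ell_2\in[0,1]$, Lemma~\ref{lem:erm} applies with $b=1$, $L=\frac12$ and $g^\star=\bs^\star$. Its left-hand side is $\Delta_{\tg}(\tilde Q,G_{\bs_M})^2-\Delta_{\tg}(\tilde Q,G_{\bs^\star})^2$, and its right-hand side is at most $\rho_M$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rescale}}
\begin{proof}
Let $\bH:=R-R'$ and $\bz\sim\cN(\bm0,\bI)$. Diagonalizing a symmetric matrix $\bm C$ shows that $\E(\bz^\top\bm C\bz)^2=2\|\bm C\|_F^2+(\tr\bm C)^2$. For $a,b\ge0$ we have
\begin{equation}\label{eq:scalar}
(a-b)^2e^{-(a+b)}\le(e^{-a}-e^{-b})^2\le(a-b)^2,
\end{equation}
where the left inequality is $x\le\sinh x$ at $x=|a-b|/2$.

\emph{Upper bound.} At $\bom=\sqrt2\,\bz/\gamma$, the characteristic function of $\cN(\bmu,\bm\Sigma)$ is $e^{i\bom^\top\bmu}\,e^{-\bz^\top\bm\Sigma\bz/\gamma^2}$. As $\bD\bH\bD$ has zero diagonal, \eqref{eq:fourier} and \eqref{eq:scalar} give
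\begin{equation}\label{eq:upper}
\MMD^2_\gamma\big(\cN(\bmu,\bD R\bD),\cN(\bmu,\bD R'\bD)\big)\le\frac{\E(\bz^\top\bD\bH\bD\bz)^2}{\gamma^4}\le\frac{2\tau_{\max}^2}{\gamma^4}\|\bH\|_F^2 .
\end{equation}

\emph{Lower bound.} Put $\bA:=\bI+(R+R')/(2d)$. The eigenvalues of $\bA-\bI$ are nonnegative and sum to one, so $\det\bA\le e$ and $\bA\preceq2\bI$. In an eigenbasis of $\bA$, the latter shows that $\|\bA^{-1/2}\bH\bA^{-1/2}\|_F\ge\frac12\|\bH\|_F$. Now use \eqref{eq:fourier} and \eqref{eq:scalar} at $\tg^2=4d$, and absorb the exponential into the Gaussian density:
\begin{align*}
\MMD^2_{\tg}\big(\cN(\bm0,R),\cN(\bm0,R')\big)
&\ge\frac{\E\big[(\bz^\top\bH\bz)^2\,e^{-\bz^\top(\bA-\bI)\bz/2}\big]}{16d^2}\\
&=\frac{\E\big(\bz^\top\bA^{-1/2}\bH\bA^{-1/2}\bz\big)^2}{16d^2\sqrt{\det\bA}}
\ \ge\ \frac{\|\bH\|_F^2}{32\sqrt e\,d^2}.
\end{align*}
Together with \eqref{eq:upper}, this is the claim.
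\end{proof}

\subsection{Proof of Theorem~\ref{thm:pac}}
\begin{proof}
\emph{(i)} The conclusions of Lemmas~\ref{lem:stage1} and~\ref{lem:stage2} hold together with probability at least $1-\delta_1-\delta_2$. We work on this event.

Put $\bZ:=\bD_Q^{-1}(\bY-\bmu_Q)$ and $\bY':=\bmu_N+\bD_N\bZ$. Given $\bX$, their laws are $\tilde Q^\star$ and $Q':=\cN(\bmu_N,\bD_NR_Q\bD_N)$. The coordinates of $\bZ$ are conditionally standard normal, so $\E\|\bY-\bY'\|^2=d\,\bar e_N^2$. Also $\tilde\bY-\bZ=\bD_N^{-1}(\bY-\bY')$. Thus \eqref{eq:coupling} gives
\begin{equation}\label{eq:ab}
\alpha:=\Delta_\gamma(Q,Q')\le\frac{\sqrt d\,\bar e_N}\gamma,\qquad
\beta:=\Delta_{\tg}(\tilde Q,\tilde Q^\star)\le\frac{\bar e_N}{2\sqrt{\tau_{\min}}} .
\end{equation}
By the triangle inequality, Lemma~\ref{lem:stage2}, and $\Delta_{\tg}(\tilde Q^\star,G_{\bs^\star})^2=\eapp$,
\[
\Delta_{\tg}(\tilde Q^\star,G_{\bs_M})\le\beta+\Delta_{\tg}(\tilde Q,G_{\bs^\star})+\sqrt{\rho_M}\le\sqrt{\eapp}+2\beta+\sqrt{\rho_M}.
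\]
Lemma~\ref{lem:rescale}, applied at each input, gives $\Delta_\gamma(Q',P_{N,M})\le\sqrt\kappa\,\Delta_{\tg}(\tilde Q^\star,G_{\bs_M})$. One more triangle inequality and Cauchy--Schwarz yield
\[
\Delta_\gamma(Q,P_{N,M})^2\le2\alpha^2+2\kappa\big(\sqrt{\eapp}+2\beta+\sqrt{\rho_M}\big)^2\le K_0\eapp+\big(2\alpha^2+4K_0\beta^2\big)+K_0\rho_M .
\]
By \eqref{eq:ab} and Lemma~\ref{lem:stage1}, the middle term is at most $c_0\rho_N$. Since $\alpha,\beta\le1$, it is also at most
\[
2\alpha+4K_0\beta\le2\sqrt{\frac{2\rho_N}{c_\star}}\Big(\frac{\sqrt d}\gamma+\frac{K_0}{\sqrt{\tau_{\min}}}\Big)\le c_1\sqrt{\rho_N},
\]
where the last step uses $2\le4/\sqrt e$ and $K_0\le K$.

\emph{(ii)} Take $\delta_1=\delta_2=\delta/2$, $\eta_1=r_1/(4L_1')$ and $\eta_2=r_2/(8L_2')$. By \eqref{eq:cover} and the conditions on $N$ and $M$, each summand of $\rho_N$ is at most $r_1/2$ and each summand of $\rho_M$ is at most $r_2/2$. The last two terms in (i) are therefore at most $\varepsilon/2$ each.
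\end{proof}

\end{document}
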